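# The price of exploration in sequential anomaly identification with observation control under a generalized error metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of exploration is determined in the sequential identification of anomalous data sources, when the average number of observations per time instant is bounded and the probability of $k$ or more misclassifications may not exceed $\alpha$. For $k>1$ an optimal allocation may ignore some sources, but which ones depends on the unknown anomalous subset. With $d=|\log\alpha|$, the smallest expected stopping time under a given subset is shown to be $(d+\kappa\sqrt d)/V+O(1)$. In general, no policy attains this for all subsets at once. The best simultaneous performance is $(d+\kappa\sqrt d+\rho\log d)/V+O(1)$: it is achieved by an explicit policy, and any further saving under one subset entails an exponentially larger loss under another. The constants are explicit, and the result holds for all Kullback–Leibler numbers, tolerance levels and sampling budgets. An ignored source has to be explored until its log-likelihood ratio reaches $0$, $\frac12\log d$ or $\log d$, depending on how its Kullback–Leibler numbers compare with a shadow price of the budget, which can be random. This yields a necessary and sufficient condition for the existence of a second-order optimal policy.

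## I. Introduction

When many data sources are screened for anomalies, a few weakly informative ones can dictate the duration of the whole experiment. One remedy is to tolerate a limited number of mistakes and control only the probability of $k$ or more. First-order asymptotic optimality under this metric was established by Song and Fellouris [2] when all sources are observed at all times, and by Tsopelakos and Fellouris [1] under a sampling constraint.

The combination of tolerance and a sampling constraint has a feature that neither has alone: the optimal sampling frequency of a source may be zero. However, a source that carries little information in one of its two states may carry a lot in the other, and one cannot tell which without observing it. Accordingly, while forced exploration is unnecessary for $k=1$ [3], the rule in [1] samples every source at time $n$ with probability at least of order $n^{-\delta}$, where $\delta<1/2$. A first-order analysis does not detect the cost of doing so. We ask which ignored sources have to be explored, how much, and at what cost.

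For full sampling, Liu and Song [4] showed that a single procedure is within $O(1)$ of the optimal expected time under every anomalous subset. Under suitable conditions, they also expanded the optimum with a remainder $O(|\log\alpha|^{1/4+\epsilon})$. In Chernoff's sequential design of experiments [5], sufficient conditions for second-order efficiency go back to Keener [6] and Lalley and Lorden [7]. For problems with several correct answers, such as ours, the theory of Degenne and Koolen [8] is first-order, and so, to our knowledge, is all that is known for the problem in [1].

In the present work we solve the generalized misclassification problem of [1] up to a bounded term. Specifically:

1. We evaluate the optimal expected time under each anomalous subset up to $O(1)$.
2. We show that a policy that performs well under all subsets must pay an explicit multiple of $\log\log(1/\alpha)$ in addition. Thus, the second-order optimality found in [4] can be impossible under a sampling constraint.
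3. We construct a policy that pays exactly this amount, up to $O(1)$, under every subset.

No uniqueness or non-degeneracy condition is imposed on the underlying max-min problem. At its degenerate points the price of an observation is random, and it is optimal to postpone part of the exploration until this price has been revealed.

Several ideas are borrowed. The change of measure behind the logarithmic term is that of Lai and Robbins [9]; see also Graves and Lai [10]. Thresholds on local log-likelihood ratios are used for exploration, in a different problem and to first order, by Xing and Fellouris [11]. Our policy repeatedly re-solves a linear program, as in Jasin and Kumar [12], and rounds nearly extreme frequencies, as in Bumpensanti and Wang [13].

Section II formulates the problem, and Section III introduces the constants. Section IV states the lower bounds, and Section V presents the policy. Section VI contains consequences and an example, and Section VII concludes. The proofs are given in the appendices.

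We write $[M]:=\{1,\dots,M\}$, $\triangle$ for the symmetric difference, and $\|\cdot\|$ for the maximum norm. For $y\in\mathbb R^M$, we set $y_U:=\sum_{i\in U}y_i$ and denote by $\Sigma_k(y)$ the sum of the $k$ smallest entries of $y$. The product $Fc$ of two vectors is coordinatewise, and $u\cdot y$ is the inner product. The letter $C$ denotes positive constants that depend only on $M,k,K$ and the densities. Throughout, $d:=|\log\alpha|$ is sufficiently large.

## II. Problem formulation

There are $M$ independent sources. Source $i$ generates iid observations with density $f_{1i}$ if it is anomalous and $f_{0i}$ otherwise. We write $\mathsf P_A$ and $\mathsf E_A$ when the anomalous subset is $A\subseteq[M]$.

At each instant, a policy selects a possibly empty set of sources to observe, based on past observations and independent randomization. It stops at an almost surely finite stopping time $T$ and declares a subset $\Delta$ anomalous. We denote by $N_i(n)$ the number of observations from source $i$ up to time $n$, and by $\Lambda_i(n)$ the sum of $g_i:=\log(f_{1i}/f_{0i})$ over these observations.

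### A. The constraints

Fix $k\in[M]$ and a real number $K\in(0,M]$. As in [1], the class $\mathcal C(\alpha)$ consists of the policies for which
$$\sum_{i=1}^MN_i(T)\le KT,\qquad \mathsf P_A(|A\triangle\Delta|\ge k)\le\alpha\quad\text{for all }A\subseteq[M].$$
Let $\mathcal J_A(\alpha)$ be the infimum of $\mathsf E_A[T]$ over $\mathcal C(\alpha)$. Following [4], a family of policies in $\mathcal C(\alpha)$ is *second-order optimal* if $\mathsf E_A[T]=\mathcal J_A(\alpha)+O(1)$ for every $A$ as $\alpha\to0$.

### B. Distributional assumptions

We assume that the Kullback–Leibler numbers $I_i:=\int g_if_{1i}$ and $J_i:=-\int g_if_{0i}$ are positive and finite, and that $g_i$ has a finite fourth moment under both densities.

We set $(F_i(A),F_i'(A)):=(I_i,J_i)$ for $i\in A$, and $(F_i(A),F_i'(A)):=(J_i,I_i)$ otherwise. Thus, $F_i$ is the information that source $i$ provides, and $F_i'$ is what it would provide in its other state. The variance of $g_i$ under $\mathsf P_A$, which is necessarily positive, is denoted by $\sigma_i^2(A)$. We omit $A$ when it is clear.

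## III. The max-min problem and the price of an observation

Let
$$\mathcal D:=\Big\{c\in[0,1]^M:\sum_ic_i\le K\Big\},\qquad \mathcal U:=\Big\{u\in[0,1]^M:\sum_iu_i=k\Big\}.$$
The first-order rate in [1] is the value of a game:
$$V_A:=\max_{c\in\mathcal D}\Sigma_k(Fc)=\max_{c\in\mathcal D}\min_{u\in\mathcal U}\sum_iu_iF_ic_i.\tag{1}$$
We denote by $\mathcal D_A$ and $\mathcal U_A$ the polytopes of optimal strategies, and we fix $c=c(A)$ in the relative interior of $\mathcal D_A$. For $x\ge0$,
$$\max_{c'\in\mathcal D}\,x\cdot c'=\min_{\theta\ge0}\Big\{K\theta+\sum_i(x_i-\theta)^+\Big\},\tag{2}$$
and the largest minimizer is the $\lceil K\rceil$-th largest entry of $x$. We call the $\lceil K\rceil$-th largest entry of $uF$ the *price* $\theta(u)$ of $u\in\mathcal U_A$, and we set
$$\theta_A^+:=\max_{u\in\mathcal U_A}\theta(u),\qquad Z_A:=\{i:F_i<\theta_A^+\}.$$
The next lemma shows that $Z_A$ is the set of ignored sources, and it describes the effect of changing their states.

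**Lemma III.1.**

(i) $Z_A=\{i:c_i=0\}$. For $i\in Z_A$ and $u\in\mathcal U_A$, we have $u_i=1$ and $F_i\le\theta(u)$.

(ii) Let $Q_A$ be the set of $i$ for which $u_i$ is not constant on $\mathcal U_A$. If $i\in Q_A$, then $c_i'=c_i>0$ for all $c'\in\mathcal D_A$.

(iii) Suppose $Z_A\neq\emptyset$. Replace $F$ in (1) by a vector $\tilde F\ge0$ that agrees with $F$ outside $Z_A$, and let $f:=\max_{i\in Z_A}\tilde F_i$. If $f>\theta_A^+$, the value of the game exceeds $V_A$. Otherwise the value is $V_A$, the allocation $c$ remains optimal, and the set of optimal $u$ depends on $\tilde F$ only through $f$. Denoting this set by $\mathcal U(f)$, we have
$$\mathcal U(f)=\{u\in\mathcal U(0):\theta(u)\ge f\},\qquad \theta(u)=\min_{j\notin Z_A}u_jF_j,$$
where the second formula gives the price in each of these games. The largest price remains $\theta_A^+$.

*Proof:* Appendix A.

**Definition III.1.** Let $\xi_i\sim\mathcal N(0,\sigma_i^2c_i/V_A)$, $i\in[M]$, be independent. Let $u^*$ minimize $u\cdot\xi$ over $\mathcal U_A$, and let $\theta_A^*:=\theta(u^*)$. Set
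$$x_i(\theta):=\begin{cases}1,&F_i'>\theta_A^+,\\ 1/2,&\theta<F_i'\le\theta_A^+,\\ 0,&F_i'\le\theta,\end{cases}$$
$$\kappa_A:=-\mathsf E[u^*\cdot\xi],\qquad \rho_A:=\sum_{i\in Z_A}\mathsf E\Big[\Big(\frac{\theta_A^*}{F_i}-1\Big)x_i(\theta_A^*)\Big],$$
and
$$t_A^0:=\frac{d+\kappa_A\sqrt d}{V_A},\qquad t_A:=\frac{d+\kappa_A\sqrt d+\rho_A\log d}{V_A}.$$

By Lemma III.1, $u^*$ is almost surely unique, and $\kappa_A,\rho_A$ are non-negative and do not depend on the choice of $c$.

**Remark III.1.** The value $V_A$ is piecewise linear in $K$. Away from its finitely many breakpoints, every price equals $\theta_A:=\partial V_A/\partial K$, and
$$\rho_A=\sum_{i:\ F_i<\theta_A<F_i'}\Big(\frac{\theta_A}{F_i}-1\Big).$$

**Remark III.2.** The constant $\rho_A$ has the following informal meaning. One unit of evidence from source $i\in Z_A$ takes $1/F_i$ observations, which would have produced $\theta_A^*/F_i$ units elsewhere. Misjudging the state of this source costs order $d$ if $F_i'>\theta_A^+$, order $\sqrt d$ if $\theta_A^*<F_i'\le\theta_A^+$, and nothing otherwise. The evidence required is the logarithm of this cost.

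## IV. Universal lower bounds

We first evaluate the optimum under a single anomalous subset.

**Theorem IV.1.** For every $A\subseteq[M]$, as $\alpha\to0$,
$$\mathcal J_A(\alpha)=t_A^0+O(1).$$

*Proof:* Appendix B for the lower bound, and Appendix C for the upper bound.

The policy that attains this value is tailored to $A$. The next theorem concerns all subsets at once.

**Theorem IV.2.** For every policy in $\mathcal C(\alpha)$ and every $A\subseteq[M]$,
$$\mathsf E_A[T]\ \ge\ t_A-C\log\Big(2+\max_{G\subseteq[M]}\big(\mathsf E_G[T]-t_G\big)^+\Big).$$

*Proof:* Appendix B.

Thus, a policy that improves on $t_A$ by a large amount $s$ exceeds some $t_G$ by at least $e^{s/C}-2$.

## V. A policy that attains the lower bound

Let $D_n:=\{i:\Lambda_i(n)\ge0\}$. In Steps 1 and 3, thresholds $h_i(G)$ are assigned to every $G\subseteq[M]$, and source $i$ is *pending* at time $n$ if $|\Lambda_i(n)|<h_i(D_n)$. Step $j$ ends at time $T_j$.

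**Step 1 (early exploration).** Let $h_i(G):=\log d$ if $i\notin Z_G$ or $F_i'(G)>\theta_G^+$, and $h_i(G):=0$ otherwise. As long as some source is pending, observe all pending sources and all sources outside $Z_{D_n}$. Then fix $D:=D_{T_1}$, $Z:=Z_D$ and $c:=c(D)$. The sets $\mathcal U(f)$ below are those of Lemma III.1(iii) for $D$.

**Step 2 (bulk sampling).** Let $s:=\lceil d/V_D-d^{2/3}\rceil$. Until time $T_2:=\max\{T_1,s\}$, observe source $i$ whenever $N_i<c_is$.

**Step 3 (late exploration, omitted if $Z=\emptyset$).** For $i\notin Z$, let $\hat z_i:=\pm\Lambda_i(T_2)-F_i(D)N_i(T_2)$, with the plus sign if $i\in D$. For $i\in Z$, let $\hat z_i:=0$. Let $\vartheta$ be the smallest price among the vertices $u$ of $\mathcal U(0)$ at which $u\cdot\hat z$ is within $d^{0.47}$ of its minimum. Define the predicted price
$$p(G):=\max\Big\{\vartheta,\ \max_{i\in Z}F_i(G)\Big\}.$$
For $i\in Z$, let $h_i(G):=\log d$ if $F_i(G)=p(G)$, and $h_i(G):=\frac12\log d$ if $F_i(G)<p(G)<F_i'(G)$. All other thresholds are $0$. As long as some source is pending, observe all pending sources and all sources outside $Z$.

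**Step 4 (re-solving).** Call a source *trusted* if its threshold at the end of Step 1 or Step 3 was $\log d$. Let $\hat D$ agree with $D$ outside $Z$ and with $D_{T_3}$ on $Z$. Let $\hat F_i:=F_i(\hat D)$ for trusted sources, and $\hat F_i:=0$ for the others.

The *state* at time $n$ is $(y,b)$, where $y_i:=\pm\Lambda_i(n)$, with the plus sign if $i\in\hat D$, and $b:=Kn-\sum_iN_i(n)$. Define
$$H(y,b):=\min\Big\{t:\ 0\le n_i\le t,\ \ \sum_in_i\le Kt+b,\ \ \Sigma_k(y+\hat Fn)\ge d\Big\}.\tag{3}$$
Proceed in stages. At the start of a stage, take a solution $(t,n)$ of (3) with $n_i=0$ for untrusted sources. The stage lasts $m:=\lfloor t/2\rfloor$ instants, during which source $i$ is observed $a_i$ times, where
$$a_i:=\begin{cases}0,&n_i<t/4,\\ \lfloor n_i/2\rfloor,&t/4\le n_i\le3t/4,\\ m,&n_i>3t/4.\end{cases}$$
The step ends when $H<16$ at the start of a stage, or when a stage has failed to reduce $H$ to at most $3/4$ of its previous value.

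**Step 5 (stopping).** Observe all sources until the $k$ smallest $|\Lambda_i|$ sum to at least $d+\log\binom Mk$. This is the sum-intersection rule of [2]. Then wait, without observing, until $b\ge0$. Stop and declare $\Delta:=D_T$.

**Theorem V.1.** This policy belongs to $\mathcal C(\alpha)$, and for every $A\subseteq[M]$,
$$\mathsf E_A[T]=\frac{d+\kappa_A\sqrt d+\rho_A\log d}{V_A}+O(1).$$

*Proof:* Appendix C.

## VI. Consequences and an example

**Corollary VI.1.**

(i) A second-order optimal family of policies exists if and only if $\rho_A=0$ for all $A$. Equivalently, the event $\{F_i(A)<\theta_A^*<F_i'(A)\}$ has probability zero for all $i$ and $A$.

(ii) If $\mathsf E_G[T]-\mathcal J_G(\alpha)=o(d^\epsilon)$ for all $G$ and all $\epsilon>0$, then
$$\liminf_{\alpha\to0}\frac{\mathsf E_A[T]-\mathcal J_A(\alpha)}{\log\log(1/\alpha)}\ge\frac{\rho_A}{V_A}\quad\text{for all }A.$$
The policy of Section V attains all these bounds.

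(iii) For every prior $(\pi_A)$ with positive entries,
$$\inf_{\mathcal C(\alpha)}\sum_A\pi_A\mathsf E_A[T]=\sum_A\pi_At_A+O(1).$$

*Proof:* Parts (i) and (ii) follow at once from the three theorems. For (iii), let $\delta:=\max_G(\mathsf E_G[T]-t_G)^+$. By Theorem IV.2, $\sum_A\pi_A(\mathsf E_A[T]-t_A)\ge\delta\min_A\pi_A-C\log(2+\delta)$, which is bounded below. Theorem V.1 gives the reverse inequality. ∎

The condition in (i) holds when $k=1$ or $K=M$, since then $Z_A=\emptyset$. It also holds whenever $I_i=J_i$ for all $i$, as in the Gaussian simulations of [1]. In that case exploration costs only $O(1)$, even though sources may be ignored.

In contrast, suppose $Z_A\ne\emptyset$ and consider a rule that samples every source at time $n$ with probability at least of order $n^{-\delta}$. Inequality (8) below, at a point of maximal price, and Wald's identity show that it exceeds $d/V_A$ by at least order $d^{1-\delta}$. For $\delta<1/2$ this is larger than both correction terms in $t_A$.

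**Example.** Let $M=4$, $k=3$ and $K=3/2$. Let $I_i=J_i$ equal $1/2$, $1$, $2$ for $i=2,3,4$, let $J_1=1/4$, and suppose $1\notin A$. Then $V_A=1$, $c=(0,0,1,1/2)$ and
$$\mathcal U_A=\{(1,1,1-v,v):\ 1/4\le v\le1/3\},$$
with price $2v$. Hence $\theta_A^*$ equals $1/2$ or $2/3$ with equal probabilities, and
$$\kappa_A=\frac1{12}\sqrt{\frac{\sigma_3^2+\sigma_4^2/2}{2\pi}}.$$
The price of exploration depends on $I_1$, which plays no role in $t_A^0$:

| Range of $I_1$ | Exploration of source 1 | $\rho_A$ |
|---|---|---|
| $I_1\le1/2$ | none | $0$ |
| $1/2<I_1\le2/3$ | to level $\frac12\log d$, late, and only if the price is $1/2$ | $1/4$ |
| $I_1>2/3$ | to level $\log d$, at the start | $4/3$ |

## VII. Conclusion

Under the generalized misclassification metric, we have determined up to a bounded term both the optimal expected stopping time and the cost of not knowing which sources can be ignored. Two questions are left open. First, our lower bounds apply a fortiori when at most $K$ sources may be observed at each instant, but our policy uses the fact that the constraint of [1] is imposed only on the average. Second, we have not treated the generalized familywise metric, where one must also choose which sources to misclassify deliberately.

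## Appendix A

*Proof of Lemma III.1.* Let $u\in\mathcal U_A$. Every optimal allocation maximizes $uF\cdot c'$ over $\mathcal D$. By complementary slackness in (2), it vanishes where $u_iF_i<\theta(u)$, equals $1$ where $u_iF_i>\theta(u)$, and has sum $K$ if $\theta(u)>0$. Moreover, $u$ minimizes $u'\cdot Fc'$ over $\mathcal U$ for every $c'\in\mathcal D_A$.

(i) The preceding facts give $c_i=0$ on $Z_A$. Conversely, let $c_i=0$. The $k$-th smallest entry of $Fc$ is positive because $V_A>0$. Hence $u_i=1$, and so $F_i\le\theta(u)$, for all $u\in\mathcal U_A$.

Since $c$ is a relative interior point, all optimal allocations vanish at $i$. By strict complementarity [14], a variable that vanishes in all solutions of a linear program has a strict dual constraint at some dual solution. This gives $u\in\mathcal U_A$ and a minimizer $\theta$ in (2) with $F_i<\theta\le\theta(u)$. Thus $i\in Z_A$.

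(ii) Let $i\in Q_A$. By (i), $c_i>0$. If $c_i=1$, the same holds throughout $\mathcal D_A$. Otherwise $u_iF_i=\theta(u)$ on $\mathcal U_A$, so the price is not constant.

In that case, for each $j$ with $0<c_j<1$, the coordinate $u_j=\theta(u)/F_j$ is not constant, and so it lies in $(0,1)$ at a relative interior point of $\mathcal U_A$. Therefore, for any $c'\in\mathcal D_A$, the numbers $F_jc_j'$ are equal for all these $j$. The other coordinates of $c'$ agree with those of $c$, and both vectors sum to $K$. Hence $c'=c$.

(iii) The allocation $c$ guarantees $V_A$ in the new game. Thus the value equals $V_A$ if and only if $(c,u)$ is a saddle point for some $u$, and these $u$ are then the optimal strategies.

The saddle point condition has two parts. First, $u$ minimizes $u'\cdot Fc$, which forces $u_i=1$ on $Z_A$. Second, $c$ maximizes $u\tilde F\cdot c'$. Since $\theta_A^+>0$, we have $\sum_ic_i=K$, and the second part says that $u_i\tilde F_i\le\min_{j\notin Z_A}u_jF_j$ whenever $c_i<1$. The altered entries enter only through the inequality $f\le\min_{j\notin Z_A}u_jF_j$.

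At a saddle point, at least $K$ entries of $u\tilde F$ are greater than or equal to this minimum, and fewer than $K$ exceed it. So the minimum is the price. Taking $\tilde F=F$ shows that its maximum over $\mathcal U(0)$ is $\theta_A^+$, and all claims follow. ∎

## Appendix B

In this appendix we prove the lower bounds. We fix $A$ and drop it from the notation.

### A. Preliminaries

We may suppose that each source holds a stack of iid observations that are revealed in order. Let $Y_i:=\Lambda_i$ for $i\in A$, and $Y_i:=-\Lambda_i$ otherwise. Then
$$Y_i(n)=S_i(N_i(n)),\qquad S_i(m)=F_im+W_i(m),$$
where the $W_i$ are independent centered random walks. For a vector $n$, we write $W(n):=(W_i(n_i))_{i}$. The likelihood ratio of $\mathsf P_G$ to $\mathsf P_A$ is $\exp(-Y_{A\triangle G})$.

At a stopping time of the policy, the unread observations are iid and independent of the past. Moreover, $N_i$ is then a stopping time for the $i$-th stack, even if all other stacks and the randomization are known in advance. We use Wald's identity in this form.

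For a sufficiently small fixed $\epsilon>0$, there is $\Xi\ge0$ with finite mean [16] such that, for all $i$ and $m$,
$$|W_i(m)|\le\epsilon m+\Xi,\qquad\text{hence}\qquad Y_i\ge-\Xi,\quad N_i\le C(Y_i+\Xi).\tag{4}$$
Ville's inequality and Chernoff's bound give, for $x\ge0$ and some $q<1$,
$$\mathsf P\big(\inf_mS_i(m)\le-x\big)\le e^{-x},\qquad\mathsf P(S_i(m)\le x)\le e^{x/2}q^m.\tag{5}$$
Burkholder's inequality and the maximal form of the Fuk–Nagaev inequality [17] give
$$\mathsf E\max_{m\le n}|W_i(m)|^4\le Cn^2,\qquad\mathsf P\Big(\max_{m\le n}|W_i(m)|>x\Big)\le Cnx^{-4}+Ce^{-x^2/(Cn)}.\tag{6}$$
By the Berry–Esseen theorem, for any interval $I$ of length $r$,
$$\mathsf P(W_i(n)\in I)\le C(1+r)/\sqrt n.\tag{7}$$
By its $L^1$ version [18, Ch. V], $W_i(n)$ can be coupled with a $\mathcal N(0,n\sigma_i^2)$ variable at expected distance at most $C$.

Finally, we use Hoffman's bound [15]: for a fixed matrix $B$, the distance of a point from a nonempty polyhedron $\{x:Bx\le v\}$ is at most a constant times its largest constraint violation. Consequently, the value of a linear program is Lipschitz in the right-hand side. Also, when the right-hand side changes by $e$, each solution is within $C\|e\|$ of a solution of the new program.

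Consider a policy in $\mathcal C(\alpha)$ with $\mathsf E[T]<\infty$. Unless indicated otherwise, $N$ and $Y$ are evaluated at $T$, and $z:=W(N)$.

**Lemma B.1.** The variable $\eta:=(d-\Sigma_k(Y))^+$ satisfies $\mathsf E[\eta]\le C$, and for every $u\in\mathcal U_A$,
$$VT\ge d-\eta-u\cdot z+\sum_{i\in Z_A}(\theta(u)-F_i)N_i.\tag{8}$$

*Proof:* Given $B,U\subseteq[M]$ with $|U|=k$, define $G$ by $A\triangle G=U\setminus(A\triangle B)$. Then $B\triangle G\supseteq U$, and so
$$\mathsf P(\Delta=B,\ Y_{A\triangle G}\le d-x)\le e^{d-x}\,\mathsf P_G(\Delta=B)\le e^{-x}.$$
Since $Y_U\ge Y_{A\triangle G}-k\Xi$, a union bound over $B$ and $U$ gives $\mathsf E[\eta]\le C$.

Raising to $\theta(u)$ the entries of $uF$ that lie below it does not change the value of (2), which is $V$. Since $N/T\in\mathcal D$, we obtain $VT\ge u\cdot FN+\sum_{i\in Z_A}(\theta(u)-F_i)N_i$. Finally, $u\cdot FN=u\cdot Y-u\cdot z\ge d-\eta-u\cdot z$. ∎

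Define
$$\psi(v):=\max_{u\in\mathcal U_A}(-u\cdot v),\qquad L:=VT-d-\psi(z).$$
By (8), $L\ge-\eta$, so $\mathsf E|L|\le\mathsf E[L]+C$.

Let $n_i^*:=\lfloor c_id/V\rfloor$. Let $u_d$ be the vertex of $\mathcal U_A$ that minimizes $u\cdot W(n^*)$, with ties broken in a fixed order, and let $\theta_d:=\theta(u_d)$. These depend only on the stacks in $Q_A$. Let $\operatorname{gap}(v)$ be the minimum of $(u-u_d)\cdot v$ over the other vertices $u$, with $\min\emptyset=\infty$.

The coupling above gives $\mathsf E\|W(n^*)-\sqrt d\,\xi\|\le C$. Together with (7), this yields
$$\mathsf E\,\psi(W(n^*))=\kappa\sqrt d+O(1),\qquad\mathsf P(u_d\ne u^*)\le Cd^{-1/4}.\tag{9}$$
The next lemma shows that adaptive sampling and stopping have little effect on the first expectation.

**Lemma B.2.** Let $\beta:=1+d^{-1/8}\mathsf E|L|$. Then
$$|\mathsf E\,\psi(z)-\kappa\sqrt d|\le C\beta,\qquad0\le\mathsf E[\psi(z)+u_d\cdot z]\le C\beta,$$
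and $\mathsf P(\operatorname{gap}(z)\le r)\le C(rd^{-1/2}+\beta d^{-1/8})$ for all $r\ge0$.

*Proof:* If $Q_A=\emptyset$, then $\psi$ is linear and Wald's identity suffices. Otherwise, let $w:=\max_{i\in Q_A}|N_i-n_i^*|$ and
$$\omega(x):=\max_{i\in Q_A}\ \max_{m\ge0,\ |m-n_i^*|\le x}|W_i(m)-W_i(n_i^*)|,\qquad g:=\operatorname{gap}(W(n^*)).$$

*Reduction to a near tie.* Let $u_T$ be the vertex that minimizes $u\cdot z$, and let $z^+:=W(\max\{N,n^*\})$. The variables $u_T\cdot(z^+-z)$ and $u_d\cdot(z^+-W(n^*))$ both have mean zero. Therefore
$$\mathsf E\,\psi(z)-\mathsf E\,\psi(W(n^*))=\mathsf E[(u_d-u_T)\cdot z^+].$$
Also, $\psi(z)+u_d\cdot z=(u_d-u_T)\cdot z\ge0\ge(u_d-u_T)\cdot W(n^*)$. Hence $(u_d-u_T)\cdot z$ and $(u_d-u_T)\cdot z^+$ are at most $2M\omega(w)$ in absolute value, and they vanish unless $g\le M\omega(w)$. By (9), the first two claims follow from
$$\mathsf E[\omega(w);\ g\le M\omega(w)]\le C\beta.\tag{10}$$

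*A bound on $w$.* The polyhedron $\{(t,n):n\in t\mathcal D,\ \Sigma_k(Fn)\ge d,\ 0\le t\le d/V\}$ equals $\{d/V\}\times(d/V)\mathcal D_A$. The point $(T,N)$ violates its constraints by at most $C(\|z\|+\eta+|L|)$. By Hoffman's bound and Lemma III.1(ii),
$$w\le C(1+\|z\|+\eta+|L|).$$
Let $\Gamma:=\max_i\max_{m\le d/V}|W_i(m)|$. Applying (4) to the walks after $\lfloor d/V\rfloor$ gives $\|z\|\le\Gamma+\epsilon(T-d/V)^++\Xi'$ with $\mathsf E[\Xi']\le C$. Since $(T-d/V)^+\le C(\|z\|+|L|)$ and $\epsilon$ is small,
$$w\le C(\Gamma+L'),\qquad L':=1+|L|+\eta+\Xi'.$$

*Proof of (10).* Let $w_j:=2^j\sqrt d$ and $\omega_j:=\omega(w_j)$. By (6), $\mathsf E[\omega_j^4]\le Cw_j^2$ and $\mathsf P(\Gamma>w_j/C)\le C2^{-4j}$. If $w_{j-1}<w\le w_j$, then $L'>w_j/C$ or $\Gamma>w_j/C$. By Hölder's and Markov's inequalities,
$$\sum_j\mathsf E[\omega_j;\,L'>w_j/C]\le C\sum_jw_j^{-1/4}(\mathsf E L')^{3/4}\le C\beta,$$
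$$\mathsf E[\omega_j;\,\Gamma>w_j/C]\le Cw_j^{1/2}2^{-3j}.$$
In particular, $\mathsf E[\omega(w)]\le C\beta d^{1/4}$.

Let $m:=\lfloor\min_{i\in Q_A}n_i^*/3\rfloor$, which is of order $d$. If $w_j>m$, the last displayed bound is at most $C2^{-2j}$.

If $w_j\le m$, split every stack into three parts: its first $m$ observations, the next $m$, and the rest. Then $\omega_j$ depends only on the third parts, and $\Gamma\le\Gamma_1+\Gamma_2+\Gamma_3$, where $\Gamma_l$ is the corresponding maximum within the $l$-th parts. Given $l$, choose $l'\in\{1,2\}\setminus\{l\}$ and condition on everything except the $l'$-th parts. By (7), applied to each pair of vertices, the conditional probability of $\{g\le M\omega_j\}$ is at most $C(1+\omega_j)/\sqrt d$. Thus, by the Cauchy–Schwarz inequality,
$$\mathsf E[\omega_j;\ g\le M\omega_j,\ \Gamma_l>w_j/C]\le Cd^{-1/2}w_j2^{-2j}=C2^{-j}.$$
The same conditioning gives $\mathsf E[\omega_0;\,g\le M\omega_0]\le C$. Summing over $j$ proves (10).

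For the last claim, note that $\operatorname{gap}(z)\ge g-M\omega(w)$. It remains to combine (7) with $\mathsf P(\omega(w)>d^{3/8})\le C\beta d^{-1/8}$. ∎

### B. The lower bound in Theorem IV.1

By Lemma B.2,
$$V(\mathsf E[T]-t_A^0)=\mathsf E[L]+O(\beta).\tag{11}$$
Since $\mathsf E|L|\le\mathsf E[L]+C$, for large $d$ we obtain
$$0\le\mathsf E|L|\le2V(\mathsf E[T]-t_A^0)+C.\tag{12}$$
Hence $\mathsf E[T]\ge t_A^0-C$. ∎

### C. Proof of Theorem IV.2

Let $\delta:=\max_G(\mathsf E_G[T]-t_G)^+$. If $\delta>d^{1/8}$, the claim follows from the preceding bound, because $t_A-t_A^0\le C\log d$. Otherwise, (12) gives $\beta\le C$ under every subset.

For $i\in Z_A$, set
$$\gamma_i:=\theta_d/F_i-1\ge0,\qquad h_i^*:=x_i(\theta_d)\log d.$$
Let $\mu$ be the maximum over $A$ of the expected shortfall $\sum_{i\in Z_A}\mathsf E_A(h_i^*-Y_i)^+$. It is finite by (4). Define
$$L^\circ:=VT-d+u_d\cdot z,\qquad\tilde L:=L^\circ+\sum_{i\in Z_A}\gamma_i(z_i-h_i^*).$$
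By (8), $L^\circ+\eta\ge\sum_i\gamma_iF_iN_i$, and therefore $\tilde L\ge-\eta+\sum_i\gamma_i(Y_i-h_i^*)$.

Since $Z_A\cap Q_A=\emptyset$, Wald's identity gives $\mathsf E[\gamma_iz_i]=0$. Together with (9) and Lemma B.2, this gives $\mathsf E[\tilde L]=V(\mathsf E[T]-t_A)+O(1)$. Hence
$$\mathsf E[T]\ge t_A-C(1+\mu),\qquad\mathsf E[\tilde L^+]\le C(1+\delta+\mu).\tag{13}$$
It remains to show that $\mu\le C\log(2+\delta)$.

By (4), $\sum_i\gamma_i|z_i|\le\frac12(L^\circ+\eta)+C\Xi$. Thus $L\le L^\circ\le2\tilde L+C_0\log d+\eta+C\Xi$ for a constant $C_0$. Writing $L_G$ for the variable $L$ of the subset $G$, we conclude that
$$\mathsf E_G(L_G-C_0\log d)^+\le C(1+\delta+\mu)\quad\text{for every }G.\tag{14}$$

Fix $i\in Z_A$ and let $G:=A\triangle\{i\}$. We construct a non-negative statistic $\Phi$ of the observed data and a variable $\zeta\ge0$ such that

- (a) $\mathsf E_G[\Phi]\le C(1+\delta+\mu)$;
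- (b) under $\mathsf P_A$, $\zeta\le C(\Phi+\eta+\Xi+Y_i^+)$ on $\{h_i^*>0\}$;
- (c) $\mathsf E_A\big(h_i^*-\log(1+\zeta)\big)^+\le C$.

*Case $F_i'>\theta_A^+$.* Here $V_G>V_A$ by Lemma III.1(iii). Let $\bar t:=\frac d2(1/V_A+1/V_G)$, $\Phi:=(T-\bar t)^+$ and $\zeta:=d$.

Applying (4) under $\mathsf P_G$ gives $(V_G-k\epsilon)T\le d+L_G+k\Xi$, and (a) follows from (14). Under $\mathsf P_A$, (4) and (8) give $(V_A+k\epsilon)T\ge d-\eta-k\Xi$, which implies (b). Property (c) is immediate.

*Case $F_i'\le\theta_A^+$.* Here $V_G=V_A$. Let $\Phi:=(L_G-C_0\log d)^+$, so that (a) is (14).

Suppose $h_i^*>0$, that is, $\theta_d<F_i'$. By Lemma III.1, $\mathcal U_G=\{u\in\mathcal U_A:\theta(u)\ge F_i'\}$, which is a compact set not containing $u_d$. Each of its points, written as a convex combination of the vertices of $\mathcal U_A$, therefore gives weight at least $1/C_1$ to vertices other than $u_d$, for a constant $C_1$.

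The vector $z$ defined for $G$ differs from the one for $A$ only in coordinate $i$, and by at most $C(Y_i^++\Xi)$. Using (8) with $u=u_d$, we get, whenever $\operatorname{gap}(z)\ge0$,
$$L_G\ge\operatorname{gap}(z)/C_1-\eta-C(Y_i^++\Xi).$$
Thus (b) holds with $\zeta:=(\operatorname{gap}(z)/C_1-C_0\log d)^+$. By Lemma B.2, the expectation in (c) is at most
$$\int_0^{\frac12\log d}\mathsf P(\zeta<\sqrt d\,e^{-x})\,dx\le C\int_0^{\frac12\log d}(e^{-x}+d^{-1/8})\,dx\le C.$$

*Conclusion.* By (b) and $Y_i\ge-\Xi$, on $\{h_i^*>0\}$ we have
$$\big(\log(1+\zeta)-Y_i\big)^+\le C+\log(1+\Phi e^{-Y_i})+\eta+2\Xi.$$
Since $\mathsf E_A[\Phi e^{-Y_i}]=\mathsf E_G[\Phi]$, Jensen's inequality, (a) and (c) give $\mathsf E_A(h_i^*-Y_i)^+\le C\log(2+\delta+\mu)$. Hence $\mu\le C\log(2+\delta+\mu)$. This implies $\mu\le C\log(2+\delta)$ with a larger constant, and (13) completes the proof. ∎

## Appendix C

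In this appendix we prove the upper bounds, keeping the notation of Appendix B.

### A. Steps 4 and 5

**Lemma C.1.** Step 4 lasts at most $2H(y,b)$ instants, where $(y,b)$ is its initial state. Suppose that $\hat D$ agrees with $A$ on the trusted sources, and let $e$ be the increment of $W(N)$ during the step. Then its duration is at most $H(y+e,b)+\chi$, where $\chi\ge0$. Given the past at the start of the step, both $\chi$ and the final value $H_{\rm end}$ of $H$ have mean at most $C$.

*Proof:* Let $t_j$ be the value of $H$ at the start of stage $j$. These values are at least $16$ and decrease by a factor of at least $4/3$. So the stages from $j$ onward last at most $2t_j$ instants, and $\sum_j1/t_j\le C$.

Consider one stage, with state $(y,b)$ and solution $(t,n)$. We claim that, for every $v\in\mathbb R^M$,
$$m+H\Big(y+\hat Fa+v,\ b+Km-\sum_ia_i\Big)\le H(y+v,b)+C\|v\|\,\mathbf 1\{\|v\|>t/C\}.\tag{15}$$
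If $\|v\|\le t/C$, Hoffman's bound provides a solution $(t',n')$ for $(y+v,b)$ within $t/32$ of $(t,n)$. In each of the three cases defining $a_i$, we then have $0\le n_i'-a_i\le t'-m$; the middle case uses $t\ge16$. Thus $(t'-m,n'-a)$ is feasible for the program on the left, which proves (15). For larger $v$, use the case $v=0$ and the Lipschitz property of $H$.

Apply (15) to stage $j$ with $v=v_j$, the increment of $W(N)$ from the start of that stage to the end of the step. The inequalities telescope and give the bound on the duration with
$$\chi:=C\sum_j\|v_j\|\mathbf 1\{\|v_j\|>t_j/C\}.$$
By (6), the $j$-th term has conditional mean at most $C/t_j$.

Finally, let $e_j$ be the increment of $W(N)$ in stage $j$ alone. After this stage, $H\le t_j/2+1+C\|e_j\|$. Hence $H_{\rm end}\le16+C\sum_j\|e_j\|\mathbf 1\{\|e_j\|>t_j/C\}$, and the same estimate applies. ∎

At time $T_4$ we have $\Sigma_k(y)\ge d-CH_{\rm end}$ and $b\ge-KH_{\rm end}$. Moreover, $Y_i\ge y_i-2\Xi$, whatever the signs in $\hat D$. Since $|\Lambda_i|\ge Y_i$, applying (4) to the unread observations shows that $T$ is finite and
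$$\mathsf E[T-T_4]\le C(1+\mathsf E[H_{\rm end}]).\tag{16}$$

The sampling constraint holds by construction. If $|A\triangle\Delta|\ge k$, then $Y_U\le-d-\log\binom Mk$ for some $U$ with $|U|=k$. By Ville's inequality and a union bound, this has probability at most $\alpha$. So the policy belongs to $\mathcal C(\alpha)$.

### B. The upper bound in Theorem IV.1

Run only Steps 4 and 5, with $\hat D=A$ and all sources trusted. The function $H$ is piecewise linear and homogeneous in $(d,y,b)$. Near the origin it is therefore given by the dual solutions at the origin. By (2), for $b\le0$ and $\|(y,b)\|\le d/C$,
$$VH(y,b)=d+\max_u\{-u\cdot y-\theta(u)b\},\tag{17}$$
where $u$ ranges over the optimal strategies of the game (1) for $\hat F$, and $V$ is its value.

By Lemma C.1, (6), (16) and (17), we have $\mathsf E[L]\le C$. Then (11) gives $\mathsf E[T]\le t_A^0+C$. ∎

### C. Proof of Theorem V.1

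By Theorem IV.2, it suffices to prove $\mathsf E_A[T]\le t_A+C$ for every $A$. By (11), it is enough to show that $\mathsf E[L]\le\rho_A\log d+C$. From now on, $N:=N(T_3)$ and $z:=W(N(T_4))$.

**1) The exploration steps.** Let $\ell_i$ be the last $m\ge0$ with $S_i(m)\le0$, and set
$$\ell:=\sum_i(1+\ell_i),\qquad\nu:=\sum_i\#\{m:S_i(m)<\log d\}.$$
Steps 1 and 3 together last at most $\nu$ instants. By (5), $\mathsf E[\ell]\le C$ and $\mathsf P(\nu>x)\le C\sqrt d\,q^{x/M}$.

Call an instant of these steps *early* if it observes a source whose current count is at most $\ell_i$. There are at most $\ell$ early instants. At any other instant, all observed sources have and keep their correct signs. The estimate then does not change, and the next observed set is contained in the present one. Thus, in each of the two steps, the early instants come first, and the estimate is constant after them.

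This has two consequences. A source outside $Z$ misses at most $\ell$ instants of Step 1. For $i\in Z$, either $N_i\le\ell$, or its last observation before $T_3$ was taken while it was below the final threshold $h$ of the step concerned.

In the latter case, $Y_i(T_3)\le h+O_i(h)$, where
$$O_i(h):=\sum_m(S_i(m+1)-h)^+\mathbf 1\{S_i(m)<h\}.$$
By (5) and the strong Markov property, $S_i$ makes at most $C$ visits on average to any unit interval. Its increments have finite variance, so $\mathsf E[O_i(h)]\le C$ uniformly in $h$. Denoting by $\bar h_i$ the larger of the two final thresholds, we conclude that
$$Y_i(T_3)\le\bar h_i+\chi'\quad\text{for }i\in Z,\qquad\text{where }\chi'\ge0,\ \mathsf E[\chi']\le C.\tag{18}$$

**2) A typical event.** Let $\Omega$ be the event on which $\nu\le\log^2d$ and, for every $i$:

- $\inf_mS_i(m)>-\log d$;
- $|W_i(m)|\le d^{0.55}$ for all $m\le2d/V_A$;
- $W_i$ stays within $d^{0.45}$ of $W_i(N_i(T_2))$ during the next $d^{0.7}$ observations.

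By (5) and (6), $\mathsf P(\Omega^c)\le C/d$. We always have $T_4+H_{\rm end}+\|z\|\le C(d+\nu+\Xi)$, so $\Omega^c$ contributes $O(1)$ to the expectations below.

On $\Omega$, all trusted sources have correct signs. The latter event is determined by time $T_3$, so Lemma C.1 applies on it, and (16) gives $\mathsf E[T-T_4]\le C$. It therefore suffices to prove
$$\mathsf E[VT_4-d-\psi(z);\ \Omega]\le\rho_A\log d+C.\tag{19}$$

Let $f:=\max_{i\in Z}F_i(A)$ and $\hat f:=\max_{i\in Z}\hat F_i$. On $\Omega$, the thresholds of Step 1 ensure that $A$ and $D$ agree outside $Z$ and that $\hat f\le f\le\theta_D^+$. By Lemma III.1(iii), the games for $F(A)$, $F(D)$ and $\hat F$ have the same value $V$, the same maximal price, and the common optimal allocation $c=c(D)$. Moreover, $\mathcal U_A=\mathcal U(f)$ and $Z_A\subseteq Z$.

If $Z=\emptyset$, then $D=A$ on $\Omega$. In that case, read $\mathcal U(\hat f)$ as $\mathcal U_A$ in the next part; the first two terms on the right of (20) then vanish.

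**3) A pathwise bound.** Work on $\Omega$. Let $(y,b)$ be the state at time $T_3$, and let $e$ be as in Lemma C.1. Define an auxiliary state by
$$y_i^\circ:=z_i\ \ (i\notin Z),\qquad y_i^\circ:=y_i+e_i\ \ (i\in Z),\qquad b^\circ:=-N_Z.$$
Suppose for the moment that its norm is $O(d^{0.55})$. By Hoffman's bound, (3) at this state has a solution $(t,n)$ within $O(d^{0.55})$ of $(d/V,\,cd/V)$. Put $t':=t-T_3+\ell$. Put $n_i':=n_i-N_i$ for $i\notin Z$, and $n_i':=n_i$ for $i\in Z$.

The pair $(t',n')$ is feasible at the state $(y+e,b)$. The evidence and budget constraints are inherited from $(t,n)$. Also,
$$n_i'=c_id^{2/3}+O(d^{0.55}),\qquad t-T_3=d^{2/3}+O(d^{0.55}).$$
This gives $n_i'\ge0$ outside $Z$, and $n_i'\le t'$ when $c_i<1$. When $c_i=1$, the latter inequality follows from $N_i\ge T_3-\ell$.

To justify the supposition, first run this argument with $e=0$, with $W(N)$ in place of $z$, and with $\nu$ in place of $\ell$. The bound on the norm then holds by the definition of $\Omega$, and we obtain $H(y,b)=O(d^{2/3})$. Thus $T_4-T_2\le d^{0.7}$, and the bound on the norm holds for the actual $e$ as well.

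Lemma C.1 now gives $T_4\le t+\ell+\chi$. For $i\in Z$ we have $y_i=|\Lambda_i(T_3)|\ge Y_i(T_3)$, so $y_i^\circ\ge F_iN_i+z_i$. By (17),
$$VT_4-d-\psi(z)\le\big(\hat\psi(z)-\psi(z)\big)+\sum_{i\in Z}(\theta(\hat u)-F_i)N_i+V(\ell+\chi),\tag{20}$$
where $\hat\psi(z):=\max_{u\in\mathcal U(\hat f)}(-u\cdot z)$, and $\hat u$ maximizes $-u\cdot z+\theta(u)N_Z$ over $\mathcal U(\hat f)$.

**4) The first term in (20).** Let $B_i:=\{\inf_mS_i(m)\le-\frac12\log d\}$. Suppose that $\Omega$ occurs and that no $B_i$ with $i\in Z$ does. Then every source with a positive final threshold in Step 3 has the correct sign. Every other source in $Z$ has both its Kullback–Leibler numbers at most $p:=p(D_{T_3})$. Hence $f\le p$. If $p>\vartheta$, a source attaining $p$ is trusted. Therefore
$$\max\{\vartheta,\hat f\}=\max\{\vartheta,f\}=p.\tag{21}$$

Outside $Z$, the vectors $z$ and $\hat z$ differ by at most $d^{0.45}$, and on $Z$ all points of $\mathcal U(0)$ equal $1$. Thus a vertex minimizing $u\cdot z$ over $\mathcal U(0)$ has price at least $\vartheta$. If $\hat f<f$, then (21) gives $f\le\vartheta$, so this vertex lies in both $\mathcal U(f)$ and $\mathcal U(\hat f)$. In all cases, $\hat\psi(z)=\psi(z)$.

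On $\Omega\cap B_i\cap\{i\in Z\}$, we instead use
$$\hat\psi(z)-\psi(z)\le C\max_{j\ne i}\max_{m\le2d/V}|W_j(m)|.$$
The right side has mean $O(\sqrt d)$ and is independent of $B_i$, while $\mathsf P(B_i)\le d^{-1/2}$. So the first term in (20) contributes $O(1)$.

**5) The second term in (20).** Let $\bar n_i:=\lfloor c_i(D)d/V_D\rfloor$. Let $\Omega'$ be the event on which no $B_i$ occurs and
$$|(u-u')\cdot W(\bar n)|>d^{0.48}$$
for any two distinct vertices of any one of $\mathcal U(0)$, $\mathcal U(\hat f)$, $\mathcal U(f)$. There are finitely many possibilities for these polytopes and for $\bar n$, and their vertices differ only outside $Z$. By (5) and (7), $\mathsf P(\Omega\setminus\Omega')\le Cd^{-0.02}$. The second term is $O(\log^2d)$ on $\Omega$, so $\Omega\setminus\Omega'$ is negligible.

Work on $\Omega\cap\Omega'$. Outside $Z$, both $z$ and $\hat z$ are within $2d^{0.45}$ of $W(\bar n)$. Hence $\vartheta$ is the price of the unique minimizer $u^0$ of $u\cdot W(\bar n)$ over $\mathcal U(0)$.

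For $f'\in\{\hat f,f\}$, the minimizer over $\mathcal U(f')$ has price $\max\{\vartheta,f'\}$. Indeed, it is $u^0$ if $\vartheta\ge f'$. Otherwise the constraint $\theta(u)\ge f'$ must bind, or one could move towards $u^0$.

The minimizer over $\mathcal U(f)$ is $u_d$, because $\bar n=n^*$ on $Q_A$ by Lemma III.1(ii). The minimizer over $\mathcal U(\hat f)$ is $\hat u$, because the two objectives differ by a function whose Lipschitz constant on this polytope is $O(d^{0.45})$. By (21),
$$\theta(\hat u)=p=\theta_d.$$
For $i\in Z\setminus Z_A$ we have $F_i=\theta_A^+=\theta_d$. So the second term in (20) equals $\sum_{i\in Z_A}\gamma_iF_iN_i$.

This sum is non-negative on the whole sample space, and by Wald's identity its mean is $\sum_{i\in Z_A}\mathsf E[\gamma_iY_i(T_3)]$. Again, the complement of $\Omega\cap\Omega'$ contributes $O(1)$.

On $\Omega\cap\Omega'$, suppose $\gamma_i>0$, so that $F_i<p$. A positive final threshold in Step 1 then requires $F_i'>\theta_A^+$. A positive final threshold in Step 3 equals $\frac12\log d$ and requires $F_i'>\theta_d$. Thus $\bar h_i\le x_i(\theta_d)\log d$. By (18) and (9),
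$$\sum_{i\in Z_A}\mathsf E[\gamma_iY_i(T_3)]\le\log d\sum_{i\in Z_A}\mathsf E[\gamma_i\,x_i(\theta_d)]+C\le\rho_A\log d+C.$$
This proves (19), and with it the theorem. ∎
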